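\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Critical times for minimal transition densities of\\
reflecting diffusions in a half-space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brownian motion reflected in a half-space is steered by a drift of size
at most $\kappa$ so as to minimize its transition density at a point at
distance $y$ from the wall. When the remaining time exceeds a critical value
$\tau$, the optimal drift nowhere points towards the wall. We show that the
size of $\tau$ depends on the dimension. On the half-line, as
$\kappa y\to\infty$, the switching point of the drift stays near the target
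until time $4y/\kappa$ and then runs to the wall along an explicit curve, and
$\kappa^2\tau=c_0\kappa y+c_1(\kappa y)^{1/3}+O(\log\kappa y)$. Here
$c_0\approx4.2363$ is given by the Lambert function and $c_1$ involves the
first zero of the Airy function. In dimensions two and higher, no bound on the
drift, however large, brings the transition earlier than it comes without
drift: $y^2\le\tau\le Cy^2\log(2+\kappa y)$ for all $\kappa,y>0$.
\end{abstract}

\noindent\textbf{Keywords:} Reflecting diffusion, Optimal transition density,
Free boundary, Airy function, Modular Burgers equation.

\smallskip
\noindent\textbf{MSC(2020):} Primary: 60J60, 93E20; Secondary: 35K58, 35R35.

\section{Introduction}

Among all diffusion processes $dX_t=b(t,X_t)dt+dB_t$ in $\R^n$ with
$|b|\le\kappa$, the transition density at a given point is smallest when $b$
points away from that point at full strength. This solution, which does not
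depend on the time horizon, is found in \cite{QZ,QRZ}. See \cite{KS,BRV1} for
explicit formulas in dimension one.

A reflecting wall makes the horizon matter. Let
$G=\{x=(x_1,x')\in\R^n:x_1>0\}$, and let $q_b(s,x;t,z)$ be the transition
density of
\[
dX_t=b(t,X_t)dt+dB_t+e_1dL_t,\qquad X_t\in\bar G,
\]
where $b$ is Borel measurable and $L$ is the local time on $\partial G$. For
$\kappa,y>0$ put
\[
w(t,x)=\inf_{|b|\le\kappa}q_b(0,x;t,ye_1).
\]
Qian and Xu \cite[Theorem 1 and Lemma 4]{QX} proved that $w$ solves the HJB
equation
\begin{equation}\label{HJB}
w_t=\tfrac12\Delta w-\kappa|\nabla w|\ \text{ in }G,\qquad
\partial_1w|_{\partial G}=0,\qquad w(0,\cdot)=\delta_{ye_1},
\end{equation}
and that $-\kappa\nabla w(t,\cdot)/|\nabla w(t,\cdot)|$ is an optimal drift
when the remaining time is $t$. The maximal density solves the same problem
with $+\kappa$ in place of $-\kappa$. In simulations of the maximal density on
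the half-line they saw the positive zero of the space derivative, a free
boundary, reach the wall in finite time, and they called this a phase
transition.

We ask how soon the transition comes for the \emph{minimal} density, and
whether a strong drift hastens it. Define the critical time
\[
\tau_n=\tau_n(\kappa,y)=\inf\{t>0:\ \partial_1w(t,\cdot)\le0\text{ on }G\}.
\]
Once this inequality holds, it holds at all later times (see
\S\ref{twopoint}). With no drift the critical time is $y^2$. With a strong
drift one might expect it to be of the order of the travel time $y/\kappa$.
This turns out to be true in dimension one only.

Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.
For $\theta\ge4$ define $\omega\ge0$ by $\theta=8e^\omega/(2+\omega)$, and set
\begin{equation}\label{Gamma}
\Gamma_0(\theta)=8\omega e^\omega,\qquad
\Gamma_1(\theta)=2^{1/3}a\,e^\omega\int_0^\omega\big((1+r)e^r\big)^{-2/3}dr .
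\end{equation}
For $\theta\le4$ set $\Gamma_0=\Gamma_1=0$. Let $\omega_*\approx0.11178$ be the
value of the Lambert function at $1/8$, that is $\omega_*e^{\omega_*}=1/8$,
and let
\[
c_0=\frac1{\omega_*(2+\omega_*)}\approx4.2363,\qquad
c_1=\frac{\Gamma_1(c_0)}{(2+\omega_*)^2}\approx0.077 .
\]

\begin{thm}\label{T1}
Let $n=1$. There is an absolute constant $C$ such that, if $\kappa y\ge C$, then
\begin{equation}\label{tau1}
\big|\kappa^2\tau_1-c_0\,\kappa y-c_1(\kappa y)^{1/3}\big|\le C\log(\kappa y).
\end{equation}
Moreover, with
$S(t)=y\big[1-\Gamma_0(\kappa t/y)+(\kappa y)^{-2/3}\Gamma_1(\kappa t/y)\big]$,
we have for $0<t\le5y/\kappa$ and $x>0$
\begin{equation}\label{shape}
\begin{aligned}
w_x(t,x)&>0\quad\text{if } x<S(t)-C\kappa^{-1}\log(\kappa y),\\
w_x(t,x)&<0\quad\text{if } x>S(t)+C\kappa^{-1}\log(\kappa y).
\end{aligned}
\end{equation}
\end{thm}

Thus, on the scale $y$, the free boundary is at rest for about $94\%$ of its
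life. It then leaves abruptly with speed $4\kappa$, four times the largest
admissible drift, and accelerates until it meets the wall.

\begin{thm}\label{T2}
Let $n\ge2$ and $\kappa,y>0$. Then, with an absolute constant $C$,
\begin{equation}\label{taun}
y^2\le\tau_n\le Cy^2\log(2+\kappa y).
\end{equation}
Moreover, for every $t>0$, each maximum point $x$ of $w(t,\cdot)$ in $\bar G$
satisfies $x_1\ge y-C_n\sqrt t$, where $C_n$ depends only on $n$.
\end{thm}

The lower bound in \eqref{taun} is obtained from starting points far along
the wall. The last assertion shows that the peak of $w$ is slow as well, for
every $\kappa$. We do not know whether the logarithm in \eqref{taun} is needed.

Here is the informal reason for Theorem \ref{T1}, with $\kappa=1$. The minimal
density is about $e^{-t/2}$ from the target, and for $t\ge y$ it is about
$e^{-2y}$ from the wall. These values meet at $t=4y$. The function $v=-w_x$
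solves
\begin{equation}\label{MB}
v_t=\tfrac12v_{xx}+|v|_x ,
\end{equation}
so its positive and negative parts drift towards the free boundary
$y-\gamma(t)$ and cancel there. After time $4y$ the negative part arrives at
the rate $\exp(-(\gamma+t)^2/2t)$. The positive part has to chase the boundary,
and arrives at the rate $\exp(-2y-\frac12\int_{4y}^t(\gamma'-1)^2)$. Equating
the rates gives $(\gamma'-\gamma/t)^2=4\gamma'$, which is solved by
$y\Gamma_0(t/y)$. Keeping close to a curved boundary without touching it has
a further cost, which produces $\Gamma_1$.

Equation \eqref{MB} is the modular Burgers equation. Pelinovsky and de Rijk
\cite{PR} and Lin, Pelinovsky and de Rijk \cite{LPR} proved that zeros coalesce
in finite time for classes of data with nonzero limits at infinity, and gave
upper bounds for that time. Their mass and energy estimates rely on those
limits, whereas our $v$ vanishes at infinity. The Airy cost of a curved
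boundary is well known \cite{Gr,FS}. It also underlies the $T^{1/3}$ delays of
Nolen, Roquejoffre and Ryzhik \cite{NRR} and of Maillard and Zeitouni
\cite{MZ}, and Lemma \ref{flux} is a version of the estimates in
\cite[Appendix A]{MZ}. The decay of solutions of \eqref{HJB} in the whole
space, for $n\ge2$, was studied by Benachour, Roynette and Vallois \cite{BRV2},
and \eqref{centre} is an estimate of their type. The two-point maximum
principle of \S\ref{twopoint} follows the method of Kruzhkov, as developed by
Andrews and Clutterbuck \cite{AC}.

Section \ref{prelim} collects the comparison arguments that we need. In
Section \ref{one} we trap the free boundary between two translates of one
curve and prove Theorem \ref{T1}. Theorem \ref{T2} is proved in Section
\ref{high}.

\section{The HJB equation and its derivative}\label{prelim}

The letters $c,C$ denote positive constants which may change from line to
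line. They are absolute unless a dependence is indicated. Brownian scaling
gives $w_{\kappa,y}(t,x)=\lambda^nw_{\kappa/\lambda,\lambda y}(\lambda^2t,\lambda x)$,
so we may take either $\kappa=1$ or $y=1$.

Let $g_t$ be the centred Gaussian density with covariance $tI$, in the
dimension of its argument. The density for $b=0$ is
$h(t,x)=g_t(x-ye_1)+g_t(x+ye_1)$, and
\begin{equation}\label{heat}
-\partial_1\log h=\big(x_1-y\tanh(x_1y/t)\big)/t .
\end{equation}
The right side is convex in $x_1\ge0$ and vanishes at $0$ with slope
$(t-y^2)/t^2$. Hence $h$ is unimodal in $x_1\ge0$, and it is nonincreasing
exactly when $t\ge y^2$.

We extend $w$ evenly in $x_1$ to a solution on $\R^n$. By parabolic regularity
\cite{LSU} it is $C^{1,2}$ for $t>0$, and $0<w\le h$. The difference of two
solutions satisfies a linear equation $f_t=\frac12\Delta f+b\cdot\nabla f$ with
$|b|\le\kappa$, so the comparison principle holds.

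For $s>0$ let $w^s$ be the solution for $t\ge s$ with $w^s(s)=h(s)$. Then
$0<w^s\le h$. By Aronson's Gaussian upper bound for the linear equation
\cite{Ar},
\begin{equation}\label{approx}
\|w^s(t)-w(t)\|_\infty\le C_{n,\kappa,t}(t-s)^{-n/2}\|h(s)-w(s)\|_{L^1}
\longrightarrow0\qquad(s\downarrow0),
\end{equation}
since $w\le h$ and their masses have the same limit. In the same way the
minimal density $W$ for the problem without a wall is the limit of the
solutions $W^s$ with $W^s(s)=g_s(\cdot-ye_1)$. In particular $w\ge W$.

In the rest of this section $n=1$ and $\kappa=1$. Let $J$ be an interval. A
\emph{subsolution} of \eqref{MB} on $(t_0,t_1]\times J$ is a bounded function
$U$, continuous on $(t_0,t_1]\times\bar J$, with $U_x$ bounded on
$[t,t_1]\times J$ for each $t>t_0$, such that $U_t\le\frac12U_{xx}+|U|_x$ in
distributions. Supersolutions are defined by the opposite inequality.

Suppose that $U$ vanishes on a smooth curve $x=z(t)$ and is smooth up to it
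from each side. The singular part of $U_t-\frac12U_{xx}-|U|_x$ is then
$-\frac12\big(U_x(t,z+)-U_x(t,z-)\big)\delta_{z(t)}$. So $U$ is a subsolution
if it is one on each side and $U_x(t,z-)\le U_x(t,z+)$. For supersolutions
this inequality is reversed.

\begin{lem}\label{comp}
Let $U_1$ be a subsolution and $U_2$ a supersolution on $(t_0,t_1]\times J$.
If $U_1\le U_2$ at the finite ends of $J$, and $(U_1-U_2)^+\to0$ a.e.\ as
$t\downarrow t_0$, then $U_1\le U_2$.
\end{lem}

\begin{proof}
Let $f=(U_1-U_2)^+$, and test the difference of the two inequalities with
$fe^{-|x|}$. Since $||U_1|-|U_2||\le|U_1-U_2|$,
\[
\frac12\frac d{dt}\int_Jf^2e^{-|x|}
\le\int_J\Big(-\frac12f_x^2+\frac32f|f_x|+f^2\Big)e^{-|x|}
\le C\int_Jf^2e^{-|x|}.
\]
Gronwall's inequality gives $f=0$.
\end{proof}

The next lemma is a simple case of Sturm's principle.

\begin{lem}\label{uni}
If $v(t,x_0)>0$ for some $x_0>0$, then $v(t,\cdot)\ge0$ on $[x_0,\infty)$.
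\end{lem}

\begin{proof}
It suffices to show that $w(t,x_2)\ge\min\{w(t,x_1),w(t,x_3)\}$ for
$0\le x_1\le x_2\le x_3$. By \eqref{approx} we may replace $w$ by $w^s$, for
which this holds at $t=s$. If it fails at a time $t_1$, then for small
$\varepsilon>0$ the function
\[
\min\{w^s(t,x_1),w^s(t,x_3)\}-w^s(t,x_2)-\varepsilon(t-s),\qquad s\le t\le t_1,
\]
attains a positive maximum, at some $t>s$ and $x_1<x_2<x_3$. We may take $x_1$
and $x_3$ to maximize $w^s(t,\cdot)$ on $[0,x_2]$ and $[x_2,\infty)$. They are
then local maxima of the even function $w^s(t,\cdot)$, and $x_2$ is a local
minimum. By \eqref{HJB}, $w^s_t\le0$ at $x_1$ and $x_3$, and $w_t^s\ge0$ at
$x_2$. So the displayed function is larger at a slightly earlier time, a
contradiction.
\end{proof}

\section{The free boundary in dimension one}\label{one}

This section contains the proof of Theorem \ref{T1}. Throughout it $n=1$,
$\kappa=1$, and $y$ is larger than a suitable absolute constant.

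\subsection{Comparison with the bang-bang process}

Without the wall, the minimal density is that of a bang-bang process
\cite{BRV1,QZ}. It is $W(t,x)=\int_x^\infty V(t,r)dr$, where
\begin{equation}\label{V}
V(t,x)=\frac{x-y}t\,g_t(|x-y|+t),\qquad
|V|\le t^{-3/2}e^{-t/2}|x-y|e^{-|x-y|}.
\end{equation}
For nonpositive functions, \eqref{MB} reads $Pv=0$ with
$P=\partial_t-\frac12\partial_x^2+\partial_x$. We shall use
\[
N_0(t,x)=g_t(y-x+t),\qquad N(t,x)=N_0(t,x)\big(1-e^{-2xy/t}\big).
\]
Both satisfy $PN_0=PN=0$. For either of them and smooth $f$,
\begin{equation}\label{prod}
P(Nf)=N\big[f_t-\tfrac12f_{xx}-(N_x/N-1)f_x\big].
\end{equation}

\begin{lem}\label{early}
For all $t>0$ and $x\ge0$,
\begin{equation}\label{diff}
0\le v-V\le Ce^{-2y}e^{-2(x-y)^+}.
\end{equation}
Moreover, with $T_0=4y-4\log y$, we have $v\le-N/(8y)$ on
$(0,T_0]\times[0,y-1]$.
\end{lem}

\begin{proof}
By symmetry $W^s_x(t,y)=0$, so Lemma \ref{comp} on $(-\infty,y)$ gives
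$-W^s_x(t,0)\le0$. Also $-W^s_x\le-w^s_x$ on $(0,\infty)$ at time $s$. By
Lemma \ref{comp}, $w^s-W^s$ stays nonincreasing on $(0,\infty)$. Letting
$s\downarrow0$ gives $\phi:=v-V\ge0$.

The density for the constant drift $b=-1$ is explicit \cite[\S5]{QX}, and
$g_t(y+t)=e^{-2y}g_t(y-t)$. Hence
\begin{gather*}
\int_0^\infty\phi(t,x)dx\le w(t,0)
\le2g_t(y+t)+2e^{-2y}\int_{y-t}^\infty g_t(r)dr\le Ce^{-2y},\\
\phi(t,0)=\frac yt\,g_t(y+t)\le Ce^{-2y}.
\end{gather*}
Now $\phi_t=\frac12\phi_{xx}+F_x$ with $|F|\le\phi$. Put $d=\frac12\min(t,1)$.
Duhamel's formula for the Dirichlet heat kernel on $(0,\infty)$ and the
singular Gronwall inequality give
\[
\|\phi(t)\|_\infty\le
C\Big(d^{-1/2}\|\phi(t-d)\|_{L^1}+\sup_{[t-d,t]}\phi(\cdot,0)\Big).
\]
For $t\ge1$ this yields $\phi\le Ce^{-2y}$. For $t\le1$ we use
$w(r,0)\le2g_r(y)$ and the formula for $\phi(r,0)$, and get
$\phi\le Ce^{-y^2/4t}\le Ce^{-2y}$. On $x>y$ both $v$ and $V$ are positive, so
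$\phi_t=\frac12\phi_{xx}+\phi_x$ there. Comparison with the stationary solution
$e^{-2x}$ completes the proof of \eqref{diff}.

At $x=y-1$ we have $-V=N_0/t\ge ct^{-3/2}e^{-t/2-1/(2t)}$. For $1\le t\le T_0$
this is at least $cy^{1/2}e^{-2y}$. The two bounds on $\phi$ therefore give
$v\le-N_0/(2t)\le-N/(8y)$ at $x=y-1$ for all $t\le T_0$. Both $v$ and $N$
vanish at $x=0$, and both tend to $0$ uniformly on $[0,y-1]$ as
$t\downarrow0$. Lemma \ref{comp} gives the last assertion.
\end{proof}

\subsection{Killing along a convex curve}

Set
\[
\gamma(t)=y\Gamma_0(t/y)-y^{1/3}\Gamma_1(t/y)=y-S(t),\qquad
R(t,d)=\frac{(d+t)^2}{2t}.
\]
For $4\le\theta\le5$ we have $0\le\omega\le0.42$, and differentiation of
\eqref{Gamma} gives
\begin{gather*}
\Gamma_0'=(2+\omega)^2,\qquad
\Gamma_0'-\Gamma_0/\theta=2(2+\omega),\qquad
2\Gamma_0''=\frac{(2+\omega)^3}{2(1+\omega)e^\omega},\\
4(2+\omega)(\Gamma_1'-\Gamma_1/\theta)-4\Gamma_1'=a(2\Gamma_0'')^{2/3}.
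\end{gather*}
On $[4y,5y]$ put $\sigma=(2\gamma'')^{1/3}$ and $k=\sigma'/\sigma$. It follows
that
\[
3.9\le\gamma'\le6,\qquad cy^{-1/3}\le\sigma\le Cy^{-1/3},\qquad
k^2+|k'|\le Cy^{-2},
\]
and that $(\gamma'-\gamma/t)^2-4\gamma'+a\sigma^2=O(y^{-4/3})$. The left side
of this last relation equals
$(\gamma'-1)^2+a\sigma^2-2\frac d{dt}R(t,\gamma(t))$. Writing
$\Lambda(t)=\frac a2\int_{4y}^t\sigma^2$, we obtain
\begin{equation}\label{balance}
\frac12\int_{4y}^t(\gamma'-1)^2+\Lambda(t)=R(t,\gamma(t))-2y+O(1),
\qquad4y\le t\le5y .
\end{equation}

\begin{lem}\label{flux}
Let $U$ be the bounded solution of $U_t=\frac12U_{xx}+U_x$ for $x>-\gamma(t)$
and $4y<t\le5y$, which vanishes on $x=-\gamma(t)$ and has initial value $U_0$.
Let $j(t)=U_x(t,-\gamma(t))$.
\begin{enumerate}
\item[(i)] If $U_0=\mathbf 1_{[\ell,\infty)}$ with $\ell\ge1$, then
$j(t)\le Ce^{-2\ell}e^{2y-R(t,\gamma(t))}$.
\item[(ii)] If $U_0=\mathbf 1_{(0,\delta)}$ with $0<\delta\le1$, then
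$j(t)\ge c\,\delta^2y^{-1}e^{2y-R(t,\gamma(t))}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\xi=x+\gamma(t)$ and
$U=\exp\big((\gamma'-1)\xi-\frac12\int_{4y}^t(\gamma'-1)^2\big)u(t,\xi)$. Then
\begin{equation}\label{airy}
u_t=\tfrac12u_{\xi\xi}-\tfrac12\sigma^3\xi u\quad(\xi>0),\qquad u(t,0)=0 .
\end{equation}
By \eqref{balance}, it suffices to show that
$u_\xi(t,0)\le Ce^{-2\ell-\Lambda(t)}$ in case (i), and that
$u_\xi(t,0)\ge c\delta^2y^{-1}e^{-\Lambda(t)}$ in case (ii). Let
$A(\eta)=\mathrm{Ai}(\eta-a)$. It is positive for $\eta>0$, with $A(0)=0$,
$A'(0)>0$ and $A''=(\eta-a)A$.

(i) The Dirichlet operator $-\frac12\partial_\xi^2+\frac12\sigma^3\xi$ has
ground state $A(\sigma\xi)$ and lowest eigenvalue $a\sigma^2/2$. Hence
$\|u(t)\|_2\le e^{-\Lambda(t)}\|u(4y)\|_2\le e^{-2\ell-\Lambda(t)}$. Also $u$
is a subsolution of the heat equation. For $t\ge4y+1$ the Dirichlet heat kernel
gives $u_\xi(t,0)\le C\|u(t-1)\|_2$. For $t\le4y+1$ it gives
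$u_\xi(t,0)\le C\|u(4y)\|_2$, because $u(4y)$ vanishes on $(0,1)$. Since
$\Lambda'\le C$, (i) follows.

(ii) Let $\mathcal L=\frac12\partial_\eta^2+(A'/A)\partial_\eta$. We have
$A'/A\sim1/\eta$ at $0$ and $A'/A\to-\infty$ at infinity. So there is $K>0$
with $\mathcal L\cosh\eta\le K-\cosh\eta$ for $\eta>0$. Define $M>0$ by
$\cosh M=4+4K$.

First let $r=t-4y\le y^{2/3}$ and $\sigma\xi\le M$. By the Feynman--Kac
formula, the kernel of \eqref{airy} is the Dirichlet heat kernel times
$\E\exp(-\frac12\int\sigma^3\rho)$. Here $\rho$ is a three-dimensional Bessel
bridge of duration $r$ between $\xi$ and a point $\zeta\le1$. Its mean is at
most $\xi+1+C\sqrt r\le Cy^{1/3}$ at all times, so the expectation is at least
$c$ by Jensen's inequality. Thus
\[
u(t,\xi)\ge c\int_0^\delta\big(g_r(\xi-\zeta)-g_r(\xi+\zeta)\big)d\zeta
\ge c\,\xi\,g_r(\xi)\big(1-e^{-\delta^2/2r}\big).
\]
This proves (ii) up to the time $t_1=4y+y^{2/3}$. It also shows that
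\begin{equation}\label{seed}
u(t_1,\xi)\ge c\,\delta^2y^{-1}\xi\qquad\text{for }\sigma(t_1)\xi\le M .
\end{equation}

For $t\ge t_1$ put $\lambda=\int_{t_1}^t\sigma^2\le Cy^{1/3}$ and
$\eta=\sigma\xi$, and let
$\Pi=e^{-\Lambda}\sigma^{1/2}e^{k\xi^2/2}A(\eta)$. For $F=F(\lambda,\eta)$, a
direct computation gives
\begin{equation}\label{lens}
\big(\partial_t-\tfrac12\partial_\xi^2+\tfrac12\sigma^3\xi\big)(\Pi F)
=\sigma^2\Pi\Big[F_\lambda-\mathcal LF+\frac{k'-k^2}{2\sigma^4}\eta^2F\Big].
\end{equation}
The coefficient of $F$ in the last term is at most $\varepsilon\cosh\eta$ with
$\varepsilon=Cy^{-2/3}$. Choose
\[
F=1-\vartheta(\lambda)\cosh\eta-K\int_0^\lambda\vartheta,\qquad
\vartheta(\lambda)=\frac{e^{-\lambda}}{4+4K}+\varepsilon .
\]
Then $F\le1$ and
$F_\lambda-\mathcal LF\le-(\vartheta'+\vartheta)\cosh\eta=-\varepsilon\cosh\eta$.
So \eqref{lens} is nonpositive on the bounded set $\{F>0\}$. At time $t_1$ this
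set lies in $\{\eta<M\}$, where $\Pi F\le Cy^{-1/2}\xi$. By \eqref{seed} and
the maximum principle, $u\ge c\,\delta^2y^{-1/2}\Pi F$ for $t\ge t_1$. Finally
$F(\lambda,0)\ge\frac34-\varepsilon(1+K\lambda)\ge\frac12$ and
$\Pi_\xi(t,0)\ge cy^{-1/2}e^{-\Lambda}$, which proves (ii).
\end{proof}

\subsection{A supersolution and a subsolution}

We shall use $N_0(t,x)=(2\pi t)^{-1/2}e^{-R(t,y-x)}$ and
\begin{equation}\label{R}
R_t\ge\tfrac49,\qquad0\le R_d\le\tfrac43\qquad\text{when }|d|\le t/3 .
\end{equation}
Let $t_*\in(4y,5y)$ solve $\gamma(t_*)=y$. Since $\Gamma_0(c_0)=1$ and
$\Gamma_0'(c_0)=(2+\omega_*)^2$,
\begin{equation}\label{tstar}
t_*=c_0y+c_1y^{1/3}+O(y^{-1/3}).
\end{equation}

\begin{lem}\label{upper}
Let $z(t)=y-1-6\log y-\gamma(t+4\log y)$ for $T_0\le t\le t_-$, where
$z(t_-)=1$. Then $v(t,x)<0$ for $0<x<z(t)$, and $t_-=t_*+O(\log y)$.
\end{lem}

\begin{proof}
Put $t'=t+4\log y$, and take $U$ from Lemma \ref{flux}(i) with $\ell=6\log y$.
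Define
\[
\overline V(t,x)=
\begin{cases}
-\dfrac{N(t,x)}{8y}\Big(1-\dfrac{\cosh x}{\cosh z(t)}\Big),&0\le x\le z(t),\\[3mm]
ye^{-2y}\,U\big(t',x-z(T_0)\big),&x\ge z(t).
\end{cases}
\]
By \eqref{V} and \eqref{diff}, $v(T_0,\cdot)\le ye^{-2y}$. Together with the
last part of Lemma \ref{early}, this gives $v\le\overline V$ at time $T_0$.
Both functions vanish at $x=0$, and $\overline V$ solves \eqref{MB} for $x>z$.

For $x<z$ we have $N_x/N-1=(y/t)\coth(xy/t)-x/t\le1/x+1/3$. So for
$f=1-\cosh x/\cosh z$, the bracket in \eqref{prod} is
\[
\frac{\cosh x}{\cosh z}\Big[z'\tanh z+\frac12+\Big(\frac{N_x}N-1\Big)\tanh x\Big]
\le\frac{\cosh x}{\cosh z}\Big[-3.9\tanh1+\frac{11}6\Big]<0 .
\]
Thus $P\overline V\ge0$ there.

By \eqref{R}, $R(t,y-z)\le R(t',\gamma(t'))+\frac43(\ell+1)$. Using $z\ge1$ on
the left of the curve and Lemma \ref{flux}(i) on the right, we get
\[
\overline V_x(t,z-)\ge cy^{-19/2}e^{-R(t',\gamma(t'))},\qquad
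\overline V_x(t,z+)\le Cy^{-11}e^{-R(t',\gamma(t'))}.
\]
So $\overline V$ is a supersolution, and $v\le\overline V$ by Lemma \ref{comp}.
The estimate of $t_-$ follows from $\gamma'\ge3.9$.
\end{proof}

\begin{lem}\label{lower}
Let $T_1=4y+36\log y$. There is $x_0\in(0,y+\log y]$ with the following
property. Let $z(t)=x_0-\gamma(t-36\log y)$ for $T_1\le t\le t_+$, where
$z(t_+)=0$. Then $v(t,x)>0$ for $T_1<t\le t_+$ and $x>z(t)$, and
$t_+\le t_*+C\log y$.
\end{lem}

\begin{proof}
We first find an interval on which $v(T_1,\cdot)$ is not too small. By Lemmas
\ref{early} and \ref{upper}, $w_x>0$ just to the right of $0$ up to the time
$t_->T_1$. Hence $w_t(t,0)=\frac12w_{xx}(t,0)\ge0$ up to that time, and
\[
\int_0^\infty v(T_1,x)dx=w(T_1,0)\ge w(y,0)\ge W(y,0)
=\int_y^\infty\frac ry\,g_y(r+y)dr\ge cy^{-1/2}e^{-2y}.
\]
By \eqref{V} and \eqref{diff}, the set $x>y+\log y$ contributes at most
$Cy^{-3/2}e^{-2y}$ to the first integral. So $v(T_1,x_0)\ge cy^{-3/2}e^{-2y}$
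for some $x_0\in(0,y+\log y]$.

The odd function $v$ solves $v_t=\frac12v_{xx}+\mathrm{sgn}(v)v_x$ on $\R$, and
$|v|\le Ce^{-2y}$ for $t\ge4y$. Interior gradient estimates give
$|v_x(T_1,\cdot)|\le Ce^{-2y}$. With $\delta=y^{-3}$, and by Lemma \ref{uni},
\begin{equation}\label{bump}
v(T_1,x)\ge y^{-2}e^{-2y}\ \text{ for }|x-x_0|\le\delta,\qquad
v(T_1,x)\ge0\ \text{ for }x\ge x_0 .
\end{equation}

Put $t'=t-36\log y$, take $U$ from Lemma \ref{flux}(ii), and define
\[
\underline V(t,x)=
\begin{cases}
-2N_0(t,x)\big(1-e^{(x-z(t))/\delta}\big),&0\le x\le z(t),\\[1mm]
y^{-2}e^{-2y}\,U(t',x-x_0),&x\ge z(t).
\end{cases}
\]
At time $T_1$ we have $\underline V\le-N_0\le V\le v$ for $x\le x_0-\delta$,
and $\underline V\le v$ elsewhere by \eqref{bump}. At $x=0$ we have
$\underline V\le0=v$. For $x>z$, $\underline V$ solves \eqref{MB}. For $x<z$
and $f=1-e^{(x-z)/\delta}$, the bracket in \eqref{prod}, with $N_0$ in place of
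$N$, is
\[
\delta^{-1}e^{(x-z)/\delta}\Big[z'+\frac1{2\delta}+\frac{y-x}t\Big]>0 .
\]
Thus $P\underline V\le0$ there.

Since $y-z\ge\gamma(t')-\log y$, \eqref{R} gives
$R(t,y-z)\ge R(t',\gamma(t'))+(16-\frac43)\log y$. With Lemma \ref{flux}(ii),
\[
\underline V_x(t,z-)=2y^3N_0(t,z)\le y^{-11}e^{-R(t',\gamma(t'))},\qquad
\underline V_x(t,z+)\ge cy^{-9}e^{-R(t',\gamma(t'))}.
\]
So $\underline V$ is a subsolution, and $v\ge\underline V$ by Lemma \ref{comp}.
The bound on $t_+$ follows from $x_0\le y+\log y$ and $\gamma'\ge3.9$.
\end{proof}

\subsection*{Proof of Theorem \ref{T1}}

By Lemmas \ref{early} and \ref{upper}, $v(t,\cdot)$ takes negative values for
every $t\le t_-$. By Lemma \ref{lower}, $v(t_+,\cdot)>0$ on $(0,\infty)$. This
persists for $t>t_+$ by Lemma \ref{comp} and the strong maximum principle.
Hence $t_-\le\tau_1\le t_+$, and \eqref{tau1} follows from \eqref{tstar}.

The function $S=y-\gamma$ equals $y$ on $[0,4y]$, and it is nonincreasing and
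$6$-Lipschitz on $[0,5y]$. So the first line of \eqref{shape} follows from
Lemma \ref{early} for $t\le T_0$ and from Lemma \ref{upper} for
$T_0\le t\le t_-$. It is vacuous for $t>t_-$. The second line follows from
$v\ge V>0$ on $x>y$ for $t\le T_1$, from Lemma \ref{lower} for $T_1<t\le t_+$,
and from the preceding paragraph for $t>t_+$. \qed

\section{The critical time in higher dimensions}\label{high}

From now on $n\ge2$. The drift can now carry the particle away along the wall,
so that a start on the wall no longer forces a density of order
$e^{-2\kappa y}$.

\subsection{Estimates from the Cameron--Martin formula}

\begin{lem}\label{far}
Fix $t>0$ and all coordinates of $x\in\bar G$ except $x_2$. Then
\[
w(t,x)=(1+o(1))\,h(t,x)\,e^{-\kappa x_2-\kappa^2t/2}\qquad\text{as }x_2\to+\infty.
\]
\end{lem}

\begin{proof}
The constant drift $\kappa e_2$ gives $w\le he^{-\kappa x_2-\kappa^2t/2}$. For
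the lower bound, let $\E$ refer to the reflecting Brownian bridge $X$ from $x$
to $ye_1$ in time $t$. The density form of the Cameron--Martin formula
\cite[(2.2)]{QX} is
\[
\frac{q_b(0,x;t,ye_1)}{h(t,x)}
=\E\exp\Big(\int_0^tb\cdot dB-\frac12\int_0^t|b|^2dr\Big).
\]
Under the bridge law, $B$ is a Brownian motion with drift
$Q_r=\nabla\log h(t-r,X_r)$. By Jensen's inequality,
\[
\log\frac wh\ge-\kappa\,\E\int_0^t|Q_r|dr-\frac{\kappa^2t}2 .
\]
The coordinates of $X$ are independent, and the second is an ordinary Brownian
bridge. Hence $Q_r=-(x_2/t)e_2+\tilde Q_r$, where the law of $\tilde Q$ does
not depend on $x_2$ and $\E\,\tilde Q_r\cdot e_2=0$. Also
$\E|\tilde Q_r|=O((t-r)^{-1/2})$, because
$\|\nabla h(t-r)\|_{L^1}\le C_n(t-r)^{-1/2}$. The difference $|Q_r|-x_2/t$ is
bounded in absolute value by $|\tilde Q_r|$ and tends to
$-\tilde Q_r\cdot e_2$. By dominated convergence,
$\E\int_0^t|Q_r|dr=x_2+o(1)$.
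\end{proof}

\begin{lem}\label{peak}
For every $T>0$, each maximum point $x\in\bar G$ of $w(T,\cdot)$ satisfies
$x_1\ge y-C_n\sqrt T$.
\end{lem}

\begin{proof}
Take $\kappa=1$. Without the wall, the minimal density $W$ is attained by the
radial drift $(x-ye_1)/|x-ye_1|$; see \cite{QRZ} and \cite[\S1]{QX}. The
Cameron--Martin formula and It\^o's formula for $|B|$ give
\[
W(T,ye_1)=g_T(0)\,e^{-T/2}\,
\E\exp\Big(-\frac{n-1}2\int_0^T\frac{dr}{|\beta_r|}\Big),
\]
where $\beta$ is the Brownian bridge in $\R^n$ from $0$ to $0$. Shift $\beta$
by $m_r=\min(r,T-r)^{2/3}e_1$, for which $\int_0^T|\dot m|^2\le CT^{1/3}$.
Since $\beta_r$ is a centred isotropic Gaussian vector and $n\ge2$, we have
$\E|\beta_r+m_r|^{-1}\le C_n/|m_r|$. The Cameron--Martin theorem and Jensen's
inequality then give
\begin{equation}\label{centre}
w(T,ye_1)\ge W(T,ye_1)\ge(2\pi T)^{-n/2}\exp\big(-T/2-C_nT^{1/3}\big).
\end{equation}
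For $T\le1$ the lemma follows from this and $w(T,x)\le2g_T(x-ye_1)$.

Let $T\ge1$, and let $M\ge1$ be a constant to be chosen. We may assume
$M\sqrt T<y$, since otherwise $x_1\ge y-M\sqrt T$ holds trivially. Fix a smooth
$\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and
$0\le\chi'\le2$. Put
\[
\Phi(x_1)=MT^{1/3}\chi\Big(\frac{y-x_1}{M\sqrt T}\Big),\qquad
\bar w_\pm=\exp\big(-t/2+\mu t\pm x_2-\Phi(x_1)\big).
\]
Then $|\Phi'|\le2T^{-1/6}$ and $|\Phi''|\le CT^{-2/3}$, and $\bar w_\pm$
satisfies the Neumann condition. Moreover
\[
\frac{\partial_t\bar w_\pm-\frac12\Delta\bar w_\pm+|\nabla\bar w_\pm|}{\bar w_\pm}
=\mu-\frac12\Big(\sqrt{1+\Phi'^2}-1\Big)^2+\frac{\Phi''}2
\ge\mu-\frac{\Phi'^4}8-\frac{|\Phi''|}2 .
\]
This is nonnegative for $\mu=C_0T^{-2/3}$, with $C_0$ independent of $M$.

Since $\Phi\le2|x_1-y|$, we have $w(1,x)\le2g_1(x-ye_1)\le C_n\bar w_\pm(1,x)$.
As $w$ vanishes at infinity, the maximum principle gives
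$w\le C_n\bar w_\pm$ for $1\le t\le T$, with either sign. Therefore
\[
w(T,x)\le C_n\exp\big(-T/2+(C_0-M)T^{1/3}\big)
\qquad\text{if }0\le x_1\le y-M\sqrt T .
\]
If $M$ is large enough, depending only on $n$, this is smaller than the right
side of \eqref{centre} for all $T\ge1$.
\end{proof}

\subsection{A two-point maximum principle}\label{twopoint}

In this subsection $u$ is $w$ or one of the $w^s$, on a time interval
$[t_0,t_1]$ with $t_0>0$, and $p=-\partial_1u/u$. We fix
$0\le l_0<l_1\le\infty$ and assume that $p\ge0$ on $\{x_1=l_0\}$. This is
automatic when $l_0=0$.

\begin{lem}\label{two}
Let $D(t,\xi,\zeta)$ be smooth for $l_0\le\zeta\le\xi\le l_1$, vanish for
$\xi=\zeta$, and satisfy
\begin{equation}\label{Dineq}
D_t+\tfrac12(D_\xi^2-D_\zeta^2)+\kappa\big(|D_\zeta|-|D_\xi|\big)^+
\le\tfrac12(D_{\xi\xi}+D_{\zeta\zeta}).
\end{equation}
Suppose that $D_\zeta\ge0$ at $\zeta=l_0$. If $l_1<\infty$, suppose that
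$D_\xi(t,l_1,\zeta)\le p(t,l_1,x')$ for all $t,\zeta,x'$. If $l_1=\infty$,
suppose that $e^Du(t,\xi,x')\to0$ uniformly as $\xi+|x'|\to\infty$. If
\[
Z=e^{D(t,\xi,\zeta)}u(t,\xi,x')-u(t,\zeta,x')
\]
is nonpositive at $t=t_0$, then it is nonpositive on $[t_0,t_1]$.
\end{lem}

\begin{proof}
Otherwise $Z-\varepsilon(t-t_0)$ attains a positive maximum for some
$\varepsilon>0$, at a point with $t>t_0$ and $\xi>\zeta$. We omit $t$ and $x'$
from the notation and put $Y=e^Du(\xi)$. Then
\[
Z_\xi=Y\big(D_\xi-p(\xi)\big),\qquad Z_\zeta=YD_\zeta+p(\zeta)u(\zeta).
\]
The hypotheses give $Z_\zeta\ge0$ if $\zeta=l_0$, and $Z_\xi\le0$ if $\xi=l_1$.
So at the maximum, even if it is on the boundary, all first space derivatives
of $Z$ vanish and all pure second space derivatives are nonpositive.

It follows that the vectors $e^D\nabla u(\xi)$ and $\nabla u(\zeta)$ have first
components $-YD_\xi$ and $YD_\zeta$, and that their other components agree.
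Hence
\[
|\nabla u(\zeta)|-e^D|\nabla u(\xi)|\le Y\big(|D_\zeta|-|D_\xi|\big)^+ .
\]
At the same point,
\[
Z_{\xi\xi}=e^D\partial_1^2u(\xi)+Y(D_{\xi\xi}-D_\xi^2),\qquad
Z_{\zeta\zeta}=-\partial_1^2u(\zeta)+Y(D_{\zeta\zeta}+D_\zeta^2).
\]
By \eqref{HJB} and \eqref{Dineq},
$Z_t\le\frac12(Z_{\xi\xi}+Z_{\zeta\zeta}+\Delta_{x'}Z)\le0$. This contradicts
$Z_t\ge\varepsilon$.
\end{proof}

\begin{cor}\label{onept}
Let $\psi(t,r)$ be smooth for $l_0\le r\le l_1$, with $\psi_r\ge0$,
$\psi(t,l_0)\le0$ and
\begin{equation}\label{psi}
\psi_t+\big(\psi+\kappa\mathbf 1_{\{\psi<0\}}\big)\psi_r\le\tfrac12\psi_{rr}.
\end{equation}
If $l_1<\infty$, suppose that $\psi\le p$ on $\{x_1=l_1\}$. If $l_1=\infty$,
suppose that $\psi(t,r)\le r/(t+s)$ for some $s>0$. If $p\ge\psi(t,x_1)$ on
$\{l_0\le x_1\le l_1\}$ at $t=t_0$, then this holds on $[t_0,t_1]$.
\end{cor}

\begin{proof}
Apply Lemma \ref{two} with $D=\int_\zeta^\xi\psi\,dr$. Since
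$(|\psi(\zeta)|-|\psi(\xi)|)^+\le\int_\zeta^\xi\mathbf 1_{\{\psi<0\}}\psi_r\,dr$,
integration of \eqref{psi} gives \eqref{Dineq}. If $l_1=\infty$, the decay
condition follows from $u\le h$.
\end{proof}

The choice $\psi=0$ on $[0,\infty)$, which is allowed in every dimension, shows
that the inequality $\partial_1w\le0$ on $G$ persists once it holds.

\subsection*{Proof of Theorem \ref{T2}}

The assertion on maximum points is Lemma \ref{peak}. Let $t<y^2$. By
\eqref{heat} there is $x_1>0$ for which $h(t,x_1,x')/h(t,0,x')$ is a constant
larger than $1$. By Lemma \ref{far}, $w(t,x_1,x')>w(t,0,x')$ for large $x_2$.
Hence $\tau_n\ge y^2$.

For the upper bound we take $y=1$ and put $\alpha=2+\kappa$.

\emph{Step 1: rough lower bounds for $p$.} On $\{x_1\ge1\}$ the even extension
satisfies $w^s(t,x_1,x')\le w^s(t,2-x_1,x')$. Indeed this holds at $t=s$, and
there is equality at $x_1=1$. Hence $\partial_1w^s\le0$ on $\{x_1=1\}$. We
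apply Corollary \ref{onept} to $w^s$, with $t_0=s$ and with each of
\[
\psi=\frac{r-1}{t+s}\ \text{ on }[1,\infty),\qquad
\psi=\frac{r-2}{t+s}-\kappa\ \text{ on }[0,\infty).
\]
Both satisfy \eqref{psi}. At $t=s$ both are at most $(r-1)/s$, which is a lower
bound for \eqref{heat}. The conclusion says that $w^s\exp(\int^{x_1}\psi)$ is
nonincreasing in $x_1$, and this passes to the limit $s\downarrow0$. So
$p=-\partial_1w/w$ satisfies
\begin{equation}\label{rough}
p\ge(x_1-1)/t\ \text{ for }x_1\ge1,\qquad
p\ge-2/t-\kappa\ \text{ for }x_1\ge0 .
\end{equation}

\emph{Step 2: the negative part of $p$ decays at a rate independent of
$\kappa$.} For $t\ge1$ and $0\le\zeta\le\xi\le1$ let
\[
D=-\alpha\,e^{-\pi^2(t-1)/4}\sin\frac{\pi(\xi-\zeta)}2 .
\]
Here $D_\zeta=-D_\xi\ge0$, so both nonlinear terms in \eqref{Dineq} vanish and
\eqref{Dineq} is an equality. The condition at $\xi=1$ holds by \eqref{rough}.
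The condition at $t=1$ holds by \eqref{rough} and $\sin(\pi d/2)\ge d$ for
$0\le d\le1$. Applying Lemma \ref{two} and letting $\xi-\zeta\to0$, we get
\begin{equation}\label{decay}
p\ge-2\alpha\,e^{-\pi^2(t-1)/4}\qquad\text{for }t\ge1,\ 0\le x_1\le1 .
\end{equation}

\emph{Step 3: the negative part disappears.} Choose $T$ with
$1\le T\le C\log\alpha$ such that
\begin{equation}\label{choice}
2\alpha\,e^{-\pi^2(T-1)/4}\le\frac{e^{-10}}{4\alpha(T+2)} .
\end{equation}
Let $\nu\le1$ be smooth and nondecreasing, with $\nu(z)=z$ for $z\le0$. For
$T\le t\le T+2$ and $0\le r\le2$ put
\[
\psi(t,r)=\frac{e^{-10}}{T+2}\int_0^{r+t-T-2}e^{4z+2\nu(\kappa z)}dz .
\]
Then $\psi_t=\psi_r>0$, $\psi\le1/(T+2)$ and
$\frac12\psi_{rr}\ge(2+\kappa\mathbf 1_{\{\psi<0\}})\psi_r$, so \eqref{psi}
holds. Also $\psi(t,0)\le0$, and $\psi(t,2)\le1/t\le p(t,2,x')$ by
\eqref{rough}. At time $T$ we have $\psi\le0\le p$ on $[1,2]$. On $[0,1]$,
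by \eqref{choice} and \eqref{decay},
\[
\psi(T,\cdot)\le-\frac{e^{-10}}{T+2}\cdot\frac{1-e^{-2\alpha}}{2\alpha}
\le-\frac{e^{-10}}{4\alpha(T+2)}\le p .
\]
Corollary \ref{onept} now gives $p\ge\psi\ge0$ at time $T+2$ for
$0\le x_1\le2$. For $x_1\ge2$ we have $p\ge0$ by \eqref{rough}. Therefore
$\tau_n\le T+2\le C\log(2+\kappa)$, and scaling gives \eqref{taun}. \qed

\end{document}
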